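# Exact Path Invariance of a Fixed-Pitch Quadrotor in Gentle Flight under Any Single-Rotor Failure, by an Arbitrarily Small Rotor Cant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a quadrotor can stay exactly on a path after losing a rotor when every thrust must be nonnegative and bounded. We consider rigid vehicles with half-turn symmetry and linear rotational damping, whose thrust axis is the major axis of inertia and whose weight two rotors can lift. With parallel rotors, invariance fails even on a horizontal line: a flight that can stay on the line after every possible single failure must have constant acceleration. We prove that a suitable fixed outward cant of the rotors, however small, removes this obstruction. For every sufficiently gentle mission on a path of bounded slope, and all but four headings relative to the path, a feedback keeps the canted vehicle exactly on the path, whichever rotor fails and whenever it fails. The working rotors stay strictly within their limits, including during the spin-up. Transverse errors decay exponentially, the along-path error stays small, and the angular velocity is bounded. The result extends to an open set of designs. It assumes a known model, immediate fault detection and no motor lag. We also show that the timing along a closed path cannot be kept exactly.

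## I. Introduction

An unmanned aerial vehicle (UAV) that works close to structures should stay on its assigned path even if a motor stops. Al Lawati and Akhtar [1] formalize this requirement as *path invariance* under a complete rotor failure. They enforce it on a quadrotor by quasi-static feedback, simplifying the dynamic feedback of [2], and they treat a slung payload in [3].

These guarantees concern a model in which the remaining rotors can deliver thrust of either sign. An ordinary fixed-pitch rotor cannot. The difference matters in every neighborhood of hover, because after a failure the rotor opposite the failed one hovers at exactly zero thrust. In the simulation of [1], the torque produced by that rotor oscillates about zero. In [3], nonnegativity is stated as a condition to be checked separately.

The wider literature on rotor failure gives up yaw and controls position [4], [5]. Simha *et al.* [5] observe a persistent error once thrusts are required to be positive. Relaxed hover solutions [6] respect the sign constraint by letting the vehicle move on a small orbit. Predictive control [7] respects it without claiming exact invariance. Static hover after an arbitrary failure requires six rotors [8], and fixed rotor tilt is a known way to obtain it on hexarotors [9], [10]. On quadrotors, tilt has been proposed to reduce power consumption after a failure [11]. To our knowledge, no earlier result keeps a vehicle with four fixed, unidirectional rotors exactly on a general path through an arbitrary rotor failure.

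This paper gives such a result for symmetric, rotationally damped vehicles whose thrust axis is the major axis and whose weight two rotors can lift. The contributions are the following.

1. A rotor cant, which may be arbitrarily small, and a feedback that give exact path invariance with admissible thrusts through the failure of any rotor at any time. The path must have bounded slope, the mission must be sufficiently gentle, and four headings are excluded (Theorem 1).
2. A proof that with parallel rotors no controller achieves this, even on a horizontal line, unless the acceleration is constant (Theorem 2). In particular, the path-following manifold of [1] is in general not controlled invariant under thrust limits.
3. A proof that, with or without this cant, a periodic timed trajectory with horizontal motion and no free fall cannot be kept exactly through every failure (Theorem 3).

The cant makes the transverse output nonminimum phase, and the resulting undershoot is what lets the idle rotor work at positive thrust. Several of our tools are classical. Using the timing along a path to stabilize zero dynamics is due to Aguiar, Hespanha and Kokotović [12]. The cant is chosen so that the vehicle has a center of oscillation, as the planar aircraft of [13] does. The dual approach to controllability under sign constraints goes back to Brammer [14]; see [15] for joint state and input constraints. Those criteria concern time-invariant systems. The key new step here is a maximum principle for a singular, time-varying adjoint equation (Lemma 1).

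Section II gives the model and Section III the problem. Section IV constructs the controller and Section V proves the main theorem. Section VI proves the two obstructions, Section VII works out an example, and Section VIII concludes.

*Notation.* Column vectors are written $\mathrm{col}(\cdot)$, and $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$. The matrices $R_x,R_y,R_z$ are the elementary rotations, and $S(\Omega)y=\Omega\times y$. The counterclockwise quarter-turn of $\mathbb R^2$ is $E$. A dot denotes a time derivative and a prime a derivative with respect to the path parameter. Rotor indices are taken modulo 4.

## II. Modeling

We use the rigid-body model of [1], with $e_3$ pointing up and the rotor thrusts as inputs:

$$
\begin{aligned}
\dot p&=v, & m\dot v&=-mge_3+R\sum_i f_id_i,\\
\dot R&=RS(\Omega), & J\dot\Omega&=\sum_i f_i\tau_i-\Omega\times J\Omega-kJ\Omega .
\end{aligned}\tag{1}
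$$

The constant vectors $d_i$ and $\tau_i$ are the body-frame force and torque of rotor $i$ per unit input. The last term is the damping of [1], which we regard as aerodynamic. Inputs are *admissible* if they are measurable and $0\le f_i\le\bar f$.

**Assumption 1.**

- **A1** $k>0$ and $mg/2<\bar f<\infty$.
- **A2** $J=\mathrm{diag}(M,J_3)$, where the $2\times2$ matrices $M$ and $J_3I-M$ are positive definite.

Condition A2 says that the thrust axis is the major axis of inertia, as it is for a flat airframe. The matrix $M$ need not be diagonal.

### A. Matched Cant

**Definition 1.** Let $L\ge0$. The UAV is *$L$-matched* if

$$
d_i=\mathrm{col}(mLEh_i,\,1),\qquad \tau_i=\mathrm{col}(Mh_i,\,\kappa_i),\tag{2}
$$

where $h_1,h_2\in\mathbb R^2$ are independent, $\kappa_1\kappa_2<0$, $h_{i+2}=-h_i$ and $\kappa_{i+2}=\kappa_i$.

The case $L=0$ is the usual quadrotor with parallel rotors. In general, (2) says that the rotors give no sideways acceleration to the body point at height $L$ above the center of mass (CoM).

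A matched vehicle is obtained by tilting the motor mounts without moving the hubs. Let the hubs be at $\mathrm{col}(\ell_i,\ell_0)$, where $\ell_1,\ell_2\in\mathbb R^2$ are independent, $\ell_{i+2}=-\ell_i$, and the scalar $\ell_0$ is their common height. With drag-to-thrust ratio $c_d>0$, the torques are

$$
\tau_i=\mathrm{col}(\ell_i,\ell_0)\times d_i+(-1)^ic_dd_i .
$$

Substitution shows that (2) holds for

$$
h_i=-\big(M+mL\ell_0I-(-1)^ic_dmLE\big)^{-1}E\ell_i .\tag{3}
$$

The other conditions of Definition 1 hold at $L=0$, hence for all small $L$. For small $L>0$ we have $\ell_i^\top Eh_i>0$, so each thrust leans outward by an angle of order $L$.

Write $\Omega=\mathrm{col}(\omega,r)$ with $\omega\in\mathbb R^2$, and set

$$
u=\sum_if_i,\qquad w=\sum_if_ih_i,\qquad G=M^{-1}E(J_3I-M).
$$

For a matched UAV, (1) gives

$$
m\dot v=-mge_3+R\,\mathrm{col}(mLEw,\,u),\tag{4a}
$$

$$
\dot\omega=(rG-kI)\omega+w,\tag{4b}
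$$

$$
J_3(\dot r+kr)=\sum_i\kappa_if_i-(E\omega)^\top M\omega .\tag{4c}
$$

### B. UAV Rotor Failure Model

Definition 1 is unchanged by a cyclic relabeling, so we call the failed rotor number 4. Then $(f_1,f_2,f_3)\mapsto(u,w)$ is a linear bijection. Define $c\in\mathbb R^2$ by $c^\top h_1=0$ and $c^\top h_2=1$. We have

$$
f_2=c^\top w,\qquad f_1,f_3=\frac u2+O(\|w\|),\qquad \sum_i\kappa_if_i=\kappa_1u+(\kappa_2-\kappa_1)f_2 .\tag{5}
$$

The vectors $c$ for the four possible failures are the dual basis of $h_1,h_2$ and its negative.

Let $h=-Ec$, so that $c=Eh$. Expanding in the orthogonal basis $\{h,c\}$ gives constants $\beta_1,\beta_2,\lambda$ with

$$
Gh=\beta_1h+\lambda c,\qquad G^\top c=\beta_2c+\lambda h,\qquad
\lambda=\frac{h^\top M(J_3I-M)h}{\|c\|^2\det M}>0 .\tag{6}
$$

The formula for $\lambda$ uses $E^\top M^{-1}E=M/\det M$, and its sign follows from A2.

For an angle $\psi$, define

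$$
a=\mathrm{col}(\cos\psi,-\sin\psi),\qquad n=Ea,\qquad b=c^\top n=h^\top a .
$$

Then

$$
\frac{da}{d\psi}=-n,\qquad\frac{dn}{d\psi}=a,\qquad \frac{db}{d\psi}=c^\top a=-h^\top n .\tag{7}
$$

The function $b$ has two simple zeros per revolution.

## III. Problem Formulation

Let $\gamma:\mathbb R\to\mathbb R^3$ be a smooth path without vertical tangents, parameterized by horizontal arc length:

$$
\gamma'(s)=\mathrm{col}(\cos\chi(s),\,\sin\chi(s),\,\zeta(s)).
$$

The path may be open or closed. A smooth schedule $s_d:\mathbb R\to\mathbb R$ prescribes the progress along it. Fix a constant $H\ge1$.

**Definition 2.** The mission $(\gamma,s_d)$ is *$\delta$-gentle* if $\|\gamma'\|$, $\|\gamma''\|$, $\|\gamma'''\|$ and $|\dot s_d|$ are bounded by $H$, and

$$
\sup|\ddot s_d|\le\delta,\qquad \sup\|\gamma''\|\cdot\sup|\dot s_d|\le\delta .
$$

For a suitable $H$, every smooth closed path without vertical tangents is $\delta$-gentle when flown slowly enough. So is a cruise at any fixed speed on a path of small enough curvature. Stops, reversals, straight segments and inflection points are allowed.

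With $N=\mathrm{col}(-\sin\chi,\cos\chi,0)$, we use the coordinates

$$
p=\gamma(s)+z_1N(s)+z_2e_3,\qquad R=R_z(\chi(s))R_y(\theta)R_x(\phi)R_z(\psi).\tag{8}
$$

These are the Euler angles of [1], measured from the direction of the path. Both $s$ and $\psi$ are followed continuously in $\mathbb R$. In level flight, $a$ and $n$ are the horizontal tangent and normal of the path, seen from the body. Set

$$
z^\perp=\mathrm{col}(z,\dot z)\in\mathbb R^4,\qquad \tilde s=s-s_d,\qquad x=\mathrm{col}(\tilde s,\dot{\tilde s},\theta,\phi,\omega)\in\mathbb R^6 .
$$

A heading $\psi_0$ is *regular* if $n(\psi_0)$ is parallel to neither $h_1$ nor $h_2$. Equivalently, $b(\psi_0)\ne0$ for all four failures. This excludes four headings, and the usual X attitude of a square frame with small cant is regular. Define

$$
\mathcal S_\epsilon=\{\,\|x\|+\|z^\perp\|+|\psi-\psi_0|+|r|\le\epsilon\,\}.
$$

**Problem 1** (Fault-tolerant path following with fixed-pitch rotors). Given a $\delta$-gentle mission, design a feedback for the healthy UAV and one for each failure. Whichever rotor fails, and whenever it fails, the switched closed loop must locally meet these goals.

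- **G1** The CoM approaches the path exponentially.
- **G2** The nominal flight lies on the path, and the CoM stays exactly on the path after the failure.
- **G3** The errors $s-s_d$ and $\dot s-\dot s_d$ remain of order $\delta$.
- **G4** The angular velocity is bounded.
- **G5** Every working rotor satisfies $0<f_i<\bar f$.

Goals G1–G4 correspond to those of [1], and G5 is the added requirement. Goal G3 allows a small error, which Theorem 3 shows to be unavoidable in general. As in [1], the model and the state are known, the failed rotor is identified at once, and thrusts can change instantaneously.

## IV. Solution Using a Dither along the Path

Fix a *nominal* UAV that is $L$-matched with $L>0$ and satisfies Assumption 1. Fix a regular heading $\psi_0$, and put $\Lambda=g/L$.

The parameters $(m,J,k,d_i,\tau_i)$ of the actual UAV may differ from the nominal ones by at most $\delta$, so the actual UAV need not be matched or symmetric. The symbols of Section II keep their nominal meaning. Constants in $O(\cdot)$ depend only on the nominal UAV, $\psi_0$ and $H$.

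### A. Transverse Linearization

After the failure, we choose the three thrusts to satisfy

$$
\ddot z=-z-2\dot z,\qquad n^\top w=\nu,\tag{9}
$$

where $\nu$ is a scalar auxiliary input. We work where $\|x\|$, $\|z^\perp\|$, $|\nu|$ and $\delta$ are small and $|r|\le|r_\infty|+1$. Here and below,

$$
r_\infty=\frac{\kappa_1mg}{kJ_3}\neq0,\qquad \Delta=(\|x\|+|\nu|)^2+\|z^\perp\|+\delta .
$$

Differentiating (8) twice gives

$$
\ddot p=(\gamma'+z_1N')\ddot s+\ddot z_1N+\ddot z_2e_3+(\gamma''+z_1N'')\dot s^2+2N'\dot s\dot z_1 .
$$

The last two terms are $O(\Delta)$, because $\|\gamma''\|\dot s^2\le2H\delta+2H\|x\|^2$. In the frame $R_z(\chi)$, equation (4a) therefore reads

$$
\begin{bmatrix}(1-z_1\chi')\ddot s\\ \ddot z_1\\ \zeta\ddot s+\ddot z_2\end{bmatrix}
=-ge_3+R_y(\theta)R_x(\phi)\begin{bmatrix}-Ln^\top w\\ La^\top w\\ u/m\end{bmatrix}+O(\Delta).\tag{10}
$$

For the actual UAV, the coefficients of $(u,w)$ change by $O(\delta)$.

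Under (9), this is a linear system for $(\ddot s,a^\top w,u)$. For the nominal UAV at $x=0$ and $z=0$, its matrix is triangular with a uniformly bounded inverse. Hence (9) defines the thrusts smoothly, and

$$
\ddot s=g\theta-L\nu+O(\Delta),\qquad a^\top w=\Lambda\phi+O(\Delta),\qquad u=mg+O(\|x\|+|\nu|+\Delta).\tag{11}
$$

Next, $|\dot\chi|\le\delta+H\|x\|$, and (8) gives

$$
\omega=\dot\theta\cos\phi\;n+\dot\phi\,a+O(|\dot\chi|\|x\|),\qquad r=\dot\psi-\dot\theta\sin\phi+O(|\dot\chi|).
$$

Combining these relations with (4b), (5) and (11), we obtain

$$
\dot x=A(\psi,r)x+B(\psi)\nu+O(\Delta),\qquad f_2=\hat f+O(\Delta).\tag{12}
$$

The linear system $(A,B)$ and its output $\hat f$ are

$$
\ddot{\tilde s}=g\theta-L\nu,\qquad\dot\theta=n^\top\omega,\tag{13a}
$$

$$
\dot\phi=a^\top\omega,\qquad\dot\omega=(rG-kI)\omega+\Lambda\phi\,a+\nu\,n,\tag{13b}
$$

$$
\hat f=\Lambda(c^\top a)\phi+b\,\nu .\tag{13c}
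$$

By (4c), the yaw states satisfy

$$
\dot\psi=r+O(\|x\|+\delta),\qquad \dot r=k(r_\infty-r)+O(\|x\|+|\nu|+\Delta).\tag{14}
$$

### B. Steering with Positive Thrust

We must keep $\hat f$ positive and $x$ bounded. The difficulty is that $\nu$ has no direct effect on $\hat f$ at the zeros of $b$, which occur twice per revolution.

**Lemma 1.** *Let $r$ be continuous on $[0,T]$ and nonzero on $(0,T]$, and let $\dot\psi=r$. Suppose that $b$ is nonzero at $0$ and $T$ and has at least three zeros in between. Then (13b) is controllable on $[0,T]$. Moreover, some continuous $\nu$ steers $(\phi,\omega)$ from $0$ back to $0$ with $\hat f>0$ on all of $[0,T]$.*

*Proof.* Let $(q_T,y_T)\in\mathbb R\times\mathbb R^2$, and let $\mu$ be a finite nonnegative measure on $[0,T]$. Suppose that the solution of (13b) starting from zero satisfies

$$
q_T\phi(T)+y_T^\top\omega(T)=\int\hat f\,d\mu\quad\text{for every continuous }\nu.\tag{15}
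$$

We claim that $q_T$, $y_T$ and $\mu$ all vanish.

The claim implies the lemma. Taking $\mu=0$ gives controllability. The outputs $\hat f$ of the inputs that steer $0$ to $0$ form a subspace of $C[0,T]$. If this subspace missed the open cone of positive functions, the Hahn–Banach and Riesz theorems would give a nonzero measure $\mu\ge0$ annihilating it. Then $\int\hat f\,d\mu$ would be a linear function of the terminal state, contradicting the claim.

*Step 1: the adjoint equation.* Solve backward from $(q_T,y_T)$ the system

$$
dq=-\Lambda a^\top y\,dt+\Lambda(c^\top a)\,d\mu,\qquad \dot y=(kI-rG^\top)y-qa .\tag{16}
$$

The function $q$ has bounded variation and $y$ is Lipschitz. We have

$$
d(q\phi+y^\top\omega)=\Lambda(c^\top a)\phi\,d\mu+\nu\,n^\top y\,dt,
$$

so (15) is equivalent to $b\,d\mu=n^\top y\,dt$.

Call the connected components of $\{b\neq0\}$ *cells*. There are finitely many. On each cell, $\mu$ has the continuous density $\rho=n^\top y/b\ge0$. Thus $y-\rho c$ is orthogonal to $n$, and with $\eta=h^\top y$,

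$$
y=\rho c+\frac\eta b\,a .
$$

Using (6), (16) and $\dot b=r\,c^\top a$, we find

$$
\dot q=-\frac{\Lambda\eta}{b},\qquad
\dot\eta=\Big(k-\beta_1r-\lambda\frac{\dot b}{b}\Big)\eta-\lambda\|c\|^2r\rho-bq .
$$

Define

$$
\Pi=|b|^\lambda e^{\beta_1\psi-kt},\qquad P=|b|\,\Pi,\qquad U=-\mathrm{sign}(rb)\,q .
$$

In the interior of each cell, the last two equations become

$$
P\dot U=\Lambda\,\mathrm{sign}(r)\,\Pi\eta,\qquad
-\frac{d}{dt}(P\dot U)+\Lambda PU=\Lambda\lambda\|c\|^2|r|\,\Pi\rho\ \ge\ 0 .\tag{17}
$$

At a zero $t_j$ of $b$, the sign of $rb$ changes from $-\mathrm{sign}(c^\top a)$ to $\mathrm{sign}(c^\top a)$. The jump of $q$ in (16) therefore gives

$$
U(t_j^-)+U(t_j^+)=-\Lambda|c^\top a|\,\mu(\{t_j\})\ \le\ 0 .\tag{18}
$$

*Step 2: $U\ge0$ between consecutive zeros of $b$.* Since $\lambda>0$ and $\eta$ is bounded, $P\dot U$ tends to zero at both ends of such a cell. Suppose $U<0$ at some point of the cell. By (17), $P\dot U$ strictly decreases wherever $U<0$.

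If $\dot U\le0$ at that point, then $U$ stays negative to its right, and $P\dot U$ is negative and decreasing up to the right end. This contradicts $P\dot U\to0$. If $\dot U>0$, the same argument run backward gives a contradiction at the left end.

*Step 3: the adjoint vanishes on one cell.* Let $t_1<t_2<t_3$ be consecutive zeros of $b$. Step 2 and (18) give $U(t_2^+)=0$. On $(t_2,t_3)$, (17) yields

$$
P(t)\dot U(t)\le\Lambda\int_{t_2}^tPU .
$$

On any interval $(t_2,t_3-\epsilon)$, the weight $P$ is bounded above and below by positive multiples of $(t-t_2)^{1+\lambda}$. Hence $0\le U(t)\le C_\epsilon\int_{t_2}^tU$ there, and Gronwall's inequality gives $U=0$. By (17), $\eta=\rho=0$. So $(q,y)=0$ on $(t_2,t_3)$.

*Step 4: propagation.* Suppose $(q,y)$ vanishes on the cell on one side of a zero $t_j$. Then $y(t_j)=0$. Let $q_0$ and $U_0$ be the limits of $q$ and $U$ from the other side. By (18), $U_0\le0$. On that side, (16) gives

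$$
y=-q_0(t-t_j)\,a(t_j)+o(t-t_j),\qquad \frac{d}{dt}(n^\top y)=y^\top(ra+kn-rGn).\tag{19}
$$

At $t_j$ we have $n=\pm h/\|h\|$ and $a=\mp c/\|c\|$, so $a^\top Gn=-\lambda$. Therefore

$$
n^\top y=-\tfrac12(1+\lambda)\,r(t_j)\,q_0\,(t-t_j)^2+o\big((t-t_j)^2\big).
$$

If $U_0<0$, this makes $\rho=n^\top y/b$ negative near $t_j$, which is impossible. Hence $q_0=0$, and $\mu(\{t_j\})=0$ by (18).

Let $Z(t)$ be the supremum of $|q|+\|y\|$ between $t_j$ and $t$. The second equation in (19) gives $|n^\top y|\le C|t-t_j|Z(t)$. The zero of $b$ is simple, so $\rho\le CZ$ as long as $t$ stays away from the next zero. Then (16) gives $Z(t)\le C|\int_{t_j}^tZ|$, and $Z=0$ on the whole cell.

Applying Step 4 repeatedly in both directions proves the claim. ∎

**Remark 1.** Step 2 uses two signs: $\lambda>0$, because the vehicle spins about its major axis, and $\Lambda>0$, because the cant is outward. Physically, $b=0$ when rotor 2 is canted straight across the path. Its sideways force must then be balanced by a roll angle, so its thrust is positive only if the roll has a particular sign. The lemma shows that pitching along the path can produce this sign at every half-turn.

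### C. Construction of the Dither

Without its error terms, (14) has the *spin-up* solution

$$
r^*(t)=r_\infty(1-e^{-kt}),\qquad\psi^*(t)=\psi_0+r_\infty t-r^*(t)/k .
$$

**Lemma 2.** *Consider (13) along $(\psi^*,r^*)$. There are $t_*>0$ and bounded smooth functions $K:\mathbb R\to\mathbb R^{1\times6}$ and $\nu_0:\mathbb R\to\mathbb R$ such that, on $[-t_*,\infty)$:*

1. *the system $\dot x=(A+BK)x$ is uniformly exponentially stable;*
2. *the solution $x_c$ with $\nu=Kx+\nu_0$ and $x_c(0)=0$ is bounded, and its output satisfies $\hat f_c\ge1$.*

*Proof.* We first study the *steady spin* $r=r_\infty$, $\psi=\psi_0+r_\infty(t-1/k)$. It differs from the spin-up by $O(e^{-kt})$. A half-turn takes the time $T_0=\pi/|r_\infty|$.

*Step 1: stabilization.* Consider the solutions on $\mathbb R$ of the adjoint of (13a), (13b) that are orthogonal to $B$. They satisfy

$$
\begin{gathered}
\dot q_1=0,\qquad\dot q_2=-q_1,\qquad\dot q_3=-gq_2,\qquad \dot q=-\Lambda a^\top y,\\
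\dot y=(kI-rG^\top)y-qa-q_3n,\qquad n^\top y=Lq_2 .
\end{gathered}
$$

They form a vector space invariant under the shift by $2T_0$, and $q_3$ is a polynomial.

Suppose $q_3\not\equiv0$. Repeated differences of shifts produce a solution with $q_3$ a nonzero constant and $q_1=q_2=0$. Then $y=\varrho a$ for a scalar function $\varrho$. The $n$- and $a$-components of the equation for $y$ are

$$
r\varrho\,(1-a^\top Gn)=q_3,\qquad q=-\dot\varrho+k\varrho-r\varrho\,a^\top Ga .
$$

The first shows that $\varrho$ is periodic and never zero. The second then shows that $q$ is periodic. This contradicts $\dot q=-\Lambda\varrho$. Thus $q_1=q_2=q_3=0$, and $(q,y)=0$ by the controllability in Lemma 1.

Let $\Phi$ be the transition matrix of $A$ in steady spin. By what we have just shown, for large $T_1$ the periodic matrix

$$
W(t)=\int_t^{t+T_1}e^{-2(t'-t)}\,\Phi(t,t')B(t')B(t')^\top\Phi(t,t')^\top dt'
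$$

is positive definite. Following [16], take $K=-B^\top W^{-1}$. Since $\dot W\succeq AW+WA^\top+2W-BB^\top$, the function $V=x^\top W^{-1}x$ satisfies $\dot V\le-2V$ in closed loop. Along the spin-up, the same $K$ and $V$ give $\dot V\le(-2+Ce^{-kt})V$ for $t\ge-1$. This proves property 1.

*Step 2: a dither for the steady spin.* Choose $t_0\ge0$ with $b\ne0$ at $t_0$. Apply Lemma 1 on $[t_0,t_0+4T_0]$, scale the input so that $\hat f\ge1$ there, and extend it by zero. Start the full system from $x=0$. Outside this interval, $\phi$, $\omega$ and $\hat f$ vanish. After it, $\tilde s$ equals a polynomial $Q$ of degree at most two, and $\theta=\ddot Q/g$.

A half-turn reverses $a$ and $n$. Hence the map

$$
(\tilde s,\theta,\phi,\omega,\nu)(t)\ \longmapsto\ (-\tilde s,-\theta,-\phi,\omega,-\nu)(t-T_0)
$$

sends solutions to solutions, and it shifts $\hat f$ without changing its sign. Add our solution to its first three images, with weights $1,3,3,1$. After $t_0+7T_0$, the sum has

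$$
\tilde s=Q(t)-3Q(t-T_0)+3Q(t-2T_0)-Q(t-3T_0)=0 .
$$

So the sum is supported in $[t_0,t_0+7T_0]$, and it has $\hat f\ge1$ there.

Now add the translates of this sum by $0,6T_0,12T_0,\dots$ We obtain a bounded solution $(x^\infty,\nu^\infty)$ that vanishes before $t_0$ and has $\hat f\ge1$ from $t_0$ on. Shifting by multiples of $2T_0$ makes $t_0$ as large as we wish without changing the bounds.

*Step 3: the spin-up.* Apply $\nu=\nu^\infty+K(x-x^\infty)$ along the spin-up, from $x(0)=0$. The solution vanishes before $t_0$, and $x-x^\infty=O(e^{-kt_0})$ afterward by property 1. Fix $t_0$ so large that $\hat f\ge1/2$ on $[t_0,\infty)$.

Since $\psi_0$ is regular, Lemma 1 applies to the spin-up on some interval $[0,T]$ with $T>t_0$. Use its input on $[0,T]$ and $\nu=Kx$ afterward. This gives a second bounded solution from $x(0)=0$, whose output is bounded and is positive on $[0,T]$.

The first solution plus a small positive multiple of the second has $\inf_{t\ge0}\hat f>0$. After scaling, we have a bounded, piecewise continuous $\nu_1$ such that $\nu=Kx+\nu_1$ and $x(0)=0$ give $\hat f\ge3$ on $[0,\infty)$.

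*Step 4: smoothing.* Extend $\nu_1$ by zero to $t<0$. Let $\nu_0(t)$ be its average over $(t,t+\epsilon)$ against a smooth, compactly supported probability density.

On $[0,\infty)$, the state $x$ and the coefficients are bounded and Lipschitz. The same average of $x$ therefore equals $x+O(\epsilon)$ and solves the closed-loop equation with input $\nu_0$ up to an error $O(\epsilon)$. By property 1, $x_c=x+O(\epsilon)$. It follows that $\hat f_c$ differs from the average of $\hat f$ by $O(\epsilon)$. For small $\epsilon$ we get $\hat f_c\ge2$ on $[0,\infty)$, and continuity provides $t_*$. ∎

We decrease $t_*$ if necessary, so that $|r^*|\le|r_\infty|$ on $[-t_*,\infty)$.

### D. The Feedback Law

The dither must stay in phase with the spin forever, so we schedule it on the yaw states. Define

$$
\sigma=\frac{\psi-\psi_0+r/k}{r_\infty},
$$

which equals $t$ along the spin-up. The post-failure controller consists of (9) and

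$$
\nu=K(\sigma)\,x+\alpha\,\nu_0(\sigma),\tag{20}
$$

where $\alpha>0$ is a constant amplitude. Apart from following $s$ and $\psi$ continuously, this controller has no internal state. It does not use the failure time.

## V. Stability Analysis

The healthy canted UAV is nonminimum phase. We obtain its nominal flight by stable inversion [17], which uses advance knowledge of the mission.

**Lemma 3.** *There is $C_0\ge1$ such that, for all small $\delta$ and every $\delta$-gentle mission, the healthy UAV has a flight on $\mathbb R$ with $p=\gamma(s_d)$, with state in $\mathcal S_{C_0\delta}$, and with thrusts in a fixed compact subset of $(0,\bar f)$. A state feedback makes this flight locally exponentially stable.*

*Proof.* The map from the four thrusts to $(u,w,\sum_i\kappa_if_i)$ is invertible, and $L>0$. So the thrusts are uniquely determined by the conditions

$$
\dot v=\frac{d^2}{dt^2}\gamma(s_d),\qquad\dot r=-(\psi-\psi_0)-2r .
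$$

This remains true for the actual UAV when $\delta$ is small.

Along $p=\gamma(s_d)$, both $\dot v$ and $\dot\chi$ are $O(\delta)$. The remaining state $\xi=\mathrm{col}(\theta,\phi,\omega,\psi-\psi_0,r)$ obeys $\dot\xi=A_0\xi+\mathcal R(t,\xi)$. By (4b) and (10), the linear part is

$$
\ddot\theta+k\dot\theta=\Lambda\theta,\qquad\ddot\phi+k\dot\phi=\Lambda\phi,\qquad\ddot\psi+2\dot\psi+(\psi-\psi_0)=0 .
$$

The remainder satisfies $\mathcal R(t,0)=O(\delta)$ and $\partial_\xi\mathcal R=O(\delta+\|\xi\|)$.

The matrix $A_0$ has no eigenvalue on the imaginary axis, so it has an integrable Green's function $\Gamma$ on $\mathbb R$. For a suitable $C$ and small $\delta$, the map $\xi\mapsto\Gamma*\mathcal R(\cdot,\xi)$ is a contraction of the ball of radius $C\delta$ in the supremum norm. Its fixed point is the required flight. The thrusts are within $O(\delta)$ of the hover values

$$
f_1=f_3=\frac{mg}2\,\frac{\kappa_2}{\kappa_2-\kappa_1},\qquad f_2=f_4=\frac{mg}2\,\frac{\kappa_1}{\kappa_1-\kappa_2},
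$$

which lie in $(0,mg/2)$.

Express the tracking errors in the frame $R_z(\chi(s_d(t)))$. The linearization along the flight then differs by $O(\delta)$ from the linearization at hover. The latter splits into four single-input blocks. The altitude and yaw blocks are controllable second-order systems. Each horizontal block has order four and, up to sign, the transfer function

$$
\frac{g-L\,\mathsf s(\mathsf s+k)}{\mathsf s^3(\mathsf s+k)}
$$

in the Laplace variable $\mathsf s$. There is no cancellation, so these blocks are controllable too. For small $\delta$, a constant gain that stabilizes hover therefore stabilizes the flight locally and exponentially. ∎

**Theorem 1.** *Fix an $L$-matched UAV with $L>0$ that satisfies Assumption 1, a regular heading $\psi_0$, and the bound $H$. There are constants $\delta_*,C_1,C>0$ with the following property.*

*Let $0<\delta\le\delta_*$. Take any $\delta$-gentle mission and any UAV whose known parameters are within $\delta$ of the fixed ones. Let any one rotor fail at any time $t_f$, with the state in $\mathcal S_{2C_0\delta}$, where $C_0$ is the constant of Lemma 3. Under (9) and (20) with $\alpha=C_1\delta$, the solution exists for all $t\ge t_f$ and satisfies*

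$$
\ddot z+2\dot z+z=0,\qquad\|x\|\le C\delta,\qquad|r|\le|r_\infty|+C\delta ,
$$

*and $0<f_i<\bar f$ for the three working rotors.*

*In particular, a UAV on the flight of Lemma 3 stays exactly on the path for all time, whichever rotor fails and whenever it fails.*

*Proof.* There are four possible failures, so it suffices to treat one and take the worst constants. Let $\alpha\ge\delta$ be small. The constants in $O(\cdot)$ below do not depend on $\alpha$. Put

$$
\tilde x=x-\alpha x_c(\sigma),\qquad\tilde r=r-r^*(\sigma).
$$

At time $t_f$ we have $\sigma=O(\delta)$. Since $x_c(0)=0$ and $r^*(0)=0$, we also have $\tilde x=O(\delta)$ and $\tilde r=O(\delta)$ at that time. If $\alpha/\delta$ is large and $\delta$ is small, the inequalities

$$
\|\tilde x\|<\alpha,\qquad|\tilde r|<1,\qquad\sigma>-t_*\tag{21}
$$

thus hold initially. Consider the maximal interval on which they hold.

By (9), $z^\perp=O(\delta)$ on this interval. Also $\|x\|+|\nu|=O(\alpha)$. So the feedback is well defined, and $\Delta=O(\alpha^2+\delta)$.

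We first estimate the yaw states. From (14),

$$
\dot\sigma=1+O(\alpha),\qquad\dot{\tilde r}=-k\tilde r+O(\alpha).
$$

Hence $\sigma$ increases and $\tilde r=O(\alpha)$. The definitions of $\sigma$ and $\psi^*$ give

$$
\psi-\psi^*(\sigma)=-\tilde r/k=O(\alpha).
$$

The phase error therefore does not accumulate.

Now use $\sigma$ as the independent variable in (12). Replacing $(\psi,r)$ by $(\psi^*(\sigma),r^*(\sigma))$, and $\dot\sigma$ by 1, costs $O(\alpha^2)$. Subtracting the equation for $\alpha x_c$ gives

$$
\frac{d\tilde x}{d\sigma}=(A+BK)(\sigma)\,\tilde x+O(\alpha^2+\delta).
$$

By Lemma 2 and (12), there is a constant $C_2$ such that

$$
\|\tilde x\|\le C_2(\alpha^2+\delta),\qquad|f_2-\alpha\hat f_c(\sigma)|\le C_2(\alpha^2+\delta).
$$

Choose $C_1\ge\max\{1,4C_2\}$ large enough for (21) to hold initially. Then choose $\delta_*$ so small that $C_1C_2\delta_*\le1/4$ and the preceding smallness conditions hold. With $\alpha=C_1\delta$, both right-hand sides above are at most $\alpha/2$.

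All three inequalities in (21) now hold with a uniform margin, and $s$ and $\psi$ grow at most linearly. So the maximal interval is $[t_f,\infty)$, and the bounds on $x$ and $r$ follow.

Since $1\le\hat f_c=O(1)$, we have $\alpha/2\le f_2=O(\alpha)$. By (5) and (11), $f_1$ and $f_3$ equal $mg/2+O(\alpha)$. By A1, all three thrusts lie in $(0,\bar f)$ when $\delta_*$ is small.

Finally, the flight of Lemma 3 lies in $\mathcal S_{C_0\delta}$ and has $z^\perp(t_f)=0$. So $z\equiv0$ after the failure. ∎

Together with Lemma 3, the equation for $z$ gives G1 and G2. The bound on $x$ gives G3, the bounds on $x$ and $r$ give G4, and the thrust bounds are G5. Problem 1 is thus solved for all sufficiently gentle missions, on an open set of designs. By (3), this set accumulates at every parallel-rotor quadrotor of Section II-A that satisfies Assumption 1.

**Remark 2.** Suppose the fault is detected after a delay $t_d$, with arbitrary admissible thrusts in the meantime. Starting from the nominal flight, the coordinates move by $O(t_d)$. If $t_d/\delta$ is small enough, the state is still in $\mathcal S_{2C_0\delta}$ and Theorem 1 applies. The deviation from the path is then $O(t_d)$ and decays exponentially.

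## VI. Obstructions

Theorem 1 uses both a cant and some freedom of timing. We now show that neither can simply be dropped. The results of this section hold for all admissible inputs and involve no small-angle approximation.

### A. Parallel Rotors

**Theorem 2.** *Let the UAV be $0$-matched and satisfy Assumption 1, and let the path be a horizontal line. Consider a failure at $t=0$.*

1. *If $\omega(0)\ne0$, then for at least one of the four failures, no admissible input keeps the CoM on the line for all $t\ge0$.*
2. *If $\omega(0)=0$, then after any failure, every admissible motion that stays on the line for all $t\ge0$ has constant acceleration.*

*Proof.* Take the line along $e_1$, and consider an admissible motion on it after the failure of rotor 4. The angular velocity is bounded, because

$$
\frac{d}{dt}\,\Omega^\top J\Omega=2\Omega^\top\sum_if_i\tau_i-2k\,\Omega^\top J\Omega .
$$

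By (4a), the axis $Re_3$ is orthogonal to $e_2$, and $u\,e_3^\top Re_3=mg$ almost everywhere. Since $0\le u\le3\bar f$, we can write $R=R_y(\theta)R_z(\psi)$ with $|\theta|<\pi/2$. Then

$$
u\ge mg,\qquad\ddot s=g\tan\theta,\qquad\omega=\dot\theta\,n,\qquad r=\dot\psi .
$$

Multiply (4b) by $c^\top$ and use (5)–(7). This gives

$$
\frac{d}{dt}(\dot\theta b)=(\beta_2r-k)\,\dot\theta b-\lambda\dot\theta\,\dot b+f_2 .\tag{22}
$$

The function $b|b|^\lambda$ is continuously differentiable. So $Y=\dot\theta\,b|b|^\lambda e^{kt-\beta_2\psi}$ is locally Lipschitz, and (22) yields

$$
\dot Y=|b|^\lambda e^{kt-\beta_2\psi}f_2\ \ge\ 0 .\tag{23}
$$

We claim that $Y\le0$ at all times. If $Y$ is ever positive, then by (23) neither $\dot\theta$ nor $b$ vanishes again. So $\psi$ is bounded, and $\theta$ is eventually monotone, which makes $\|\omega\|=|\dot\theta|$ integrable. From $f_2=c^\top\dot\omega-c^\top(rG-kI)\omega$ we get $\int_0^\infty f_2<\infty$. Integrating (4c) and using (5), we find

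$$
J_3\big(r(t)+k\psi(t)\big)=\kappa_1\int_0^tu+\text{a bounded function}.
$$

The left side is bounded and the right side is not. This proves the claim.

If $\omega(0)\neq0$, then $c^\top\omega(0)>0$ for one of the four failures. A motion on the line after that failure would have $Y(0)>0$. This proves statement 1.

If $\omega(0)=0$, then $Y(0)=0$. So $Y\equiv0$, and hence $\dot\theta b\equiv0$. Suppose $\dot\theta\ne0$ on a maximal open interval. On that interval $b=0$, so $r=0$, and (22) gives $f_2=0$. Equation (4c) reduces to $\kappa_1u=(E\omega)^\top M\omega$ almost everywhere. This is impossible near the left end of the interval, where $\omega\to0$ while $u\ge mg$. Hence $\theta$ is constant, which proves statement 2. ∎

By statement 1, a healthy flight that can stay on the line after every failure at every time has $\omega\equiv0$, and so has constant acceleration. It cannot move from one rest point to another, however slowly. By statement 2, a UAV that loses a rotor while cruising on the line can never slow down without leaving the line at some time.

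### B. Exact Timing

**Theorem 3.** *Let the UAV be $L$-matched with $L\ge0$ and satisfy Assumption 1. Let $p_d$ be smooth and periodic, with nonconstant horizontal part and with $\ddot p_d+ge_3$ nowhere zero. For every admissible healthy flight on $[0,\infty)$ with $p=p_d$, there are a time $t_f$ and a rotor whose failure at $t_f$ makes $p=p_d$ impossible to maintain on any interval $[t_f,t_f+\epsilon)$ with admissible inputs.*

*Proof.* Along any admissible motion with $p=p_d$, the input $w$ agrees almost everywhere with a fixed continuous function $\mathbf w(t,R,\Omega)$. For $L>0$ this follows directly from (4a). For $L=0$, (4a) prescribes $Re_3$ as a smooth function of time. The identity

$$
\frac{d^2}{dt^2}Re_3=R\big(\dot\Omega\times e_3+\Omega\times(\Omega\times e_3)\big)
$$

then determines $\dot\omega$, and (4b) determines $w$.

Suppose that $p=p_d$ can be maintained for a positive time after each failure at each $t_f$. By (5) and continuity, $c^\top\mathbf w\ge0$ at the healthy state for all four vectors $c$. Hence $w=0$ almost everywhere along the healthy flight.

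The matrix $M(J_3I-M)$ is positive definite, and its product with $G$ is the skew matrix $(J_3I-M)E(J_3I-M)$. By (4b), $\omega^\top M(J_3I-M)\omega$ therefore decays like $e^{-2kt}$.

Since $w=0$, the axis $Re_3$ is the direction of $\ddot p_d+ge_3$. It is periodic and its derivative tends to zero, so it is constant. The mean of $\ddot p_d+ge_3$ is $ge_3$, so this direction is vertical. The horizontal part of $p_d$ is then periodic with zero acceleration, hence constant. This is a contradiction. ∎

For a sufficiently slow, constant-speed flight around a closed path without vertical tangents, a matched UAV with $L>0$ can thus keep its path exactly through every failure, but not its schedule.

## VII. Example

We illustrate the mechanism by a closed-form calculation; no numerical simulation is reported. Take the square airframe of [1], with $m=3$ kg, $J=\mathrm{diag}(0.03,0.03,0.06)$ kg·m², arm length $0.2$ m, $c_d=0.01$ m and $\ell_0=0$.

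For $L=0.01$ m, formula (3) gives a cant of $11.3^\circ$, in a direction within $0.6^\circ$ of radially outward. The loss of vertical thrust is about 2%. Also $\Lambda=981\ \mathrm{s^{-2}}$ and $|\kappa_i|\approx0.0104$ m.

Here $G=E$. Substituting $\omega=\dot\theta n+\dot\phi a$ in (13b) gives

$$
\ddot\phi+k\dot\phi+2r\dot\theta=\Lambda\phi,\qquad\nu=\ddot\theta+k\dot\theta-2r\dot\phi .
$$

Choose the body axes so that $c=\|c\|\,\mathrm{col}(0,1)$. In steady spin, take $\phi=-\sin\psi$. Then $\theta$, $\nu$ and $\tilde s$ can all be taken sinusoidal in $\psi$, and

$$
\frac{\hat f}{\|c\|}=\Lambda\sin^2\psi-k\Big(r+\frac{\Lambda}{2r}\Big)\sin\psi\cos\psi+\frac{3r^2+k^2-\Lambda}{2}\cos^2\psi .
$$

This is positive for all $\psi$ exactly when

$$
k^2\Big(r+\frac\Lambda{2r}\Big)^2<2\Lambda\,(3r^2+k^2-\Lambda).\tag{24}
$$

For $k=0.2\ \mathrm{s^{-1}}$, we get $|r_\infty|\approx25.5$ rad/s. The three coefficients are then about $981$, $\mp8.9$ and $485$, so a pure sinusoid serves as the steady dither.

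For the value $k=1\ \mathrm{s^{-1}}$ used in [1], $|r_\infty|\approx5.1$ rad/s and (24) fails. It also fails for any fixed $k$ once $L$ is small. Theorem 1 still applies in these cases, with the waveform supplied by Lemma 2.

## VIII. Conclusions

For the class of quadrotors studied here, the sign constraint on thrust prevents exact path invariance under rotor failure when the rotors are parallel, already on a horizontal line. An arbitrarily small matched outward cant restores it for sufficiently gentle missions on paths of bounded slope, flown at a regular heading. The guarantee covers every rotor, every failure time and the entire spin-up. It requires a small error in the timing along the path, which cannot be removed in general.

The threshold $\delta_*$ depends on the cant and the heading, and we have not estimated it. Aggressive flight, vertical path segments, translational drag and motor lag are not covered.
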